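# The Limiting Sum Rule Can Fail at Every Point of Every Infinite Dimensional Banach Space

Claude

*Autonomous unpublished manuscript*

We prove that every lower semicontinuous function on an infinite dimensional real Banach space is the sum of two lower semicontinuous functions that have no nonzero singular subgradients and are nowhere simultaneously subdifferentiable, in the limiting sense or in Clarke's sense. Thus the sum rule can fail at every point while its qualification condition holds at every point. The summands are in general nonconvex. We show that convex counterexamples with a dense common domain exist exactly when the space has an infinite dimensional separable quotient.

*Keywords:* Limiting subdifferential, Clarke subdifferential, sum rule, normal cone, extremal principle, metric regularity, separable quotient

*2020 Mathematics Subject Classification:* 49J52, 49J53, 46B20

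## 1. Introduction

In finite dimensions, the calculus of limiting subdifferentials rests on qualification conditions involving singular subgradients at a single point [12, 13]. The infinite dimensional theorems add a Lipschitz or normal compactness hypothesis (see [8, 10, 14, 15]). Borwein and Zhu [6] showed that some such hypothesis is needed. In any Banach space with a separable quotient they found two convex functions that satisfy the qualification condition at the origin and violate the sum rule there. They also gave Hölder continuous examples for Clarke's subdifferential, and treated the other main rules similarly.

Two related lines of work should be mentioned. Vanderwerff and Zhu [20] showed that a different statement, the strong local fuzzy sum rule, fails for lower semicontinuous functions in every infinite dimensional Banach space. Borwein and Wang [5] exhibited functions whose Clarke subdifferentials are pathological at all points, but these functions are Lipschitz and so obey Clarke's sum rule.

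These results leave open which functions can occur as the sum in a counterexample, and at how many points the rule can fail. We show that *every* lower semicontinuous function occurs, in *every* infinite dimensional Banach space, with failure at *every* point where the inclusion in question is not trivially true (Theorem 2.2). Alternatively, at a chosen point where the sum is finite, the subdifferentials of the summands can be any two singletons (Theorem 2.3). When the sum is zero, the summands in Theorem 2.2 can be given any modulus of continuity that does not force them to be Lipschitz. Sections 3–5 give corresponding examples for normal cones, coderivatives, the extremal principle and metric regularity.

Unlike the main examples of [6], these examples are not convex. Section 6 determines the spaces in which there is a convex analogue. Throughout, "separable quotient" means an infinite dimensional one. By the recent preprint [16] (see also [2]), the continuum hypothesis yields an infinite dimensional Banach space with no separable quotient, so the hypothesis in [6] is a real restriction. None of our proofs uses that result.

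All spaces are real. We write $B_X$ for the closed unit ball of $X$, $\bar{\mathbb R}=\mathbb R\cup\{+\infty\}$ and $s^+=\max\{s,0\}$. For a closed set $C$, let $d_C$ be its distance function and $\delta_C$ its indicator function. Let $D_Ff(x)$ be the Fréchet subdifferential of $f$ at $x\in\operatorname{dom}f$, and put $N_F(C,x)=D_F\delta_C(x)$. Our arguments apply equally to the usual definition of $D_F$ and to the definition by $C^1$ test functions used in [6].

**Definition 1.1 ([6, 14]).** Let $f:X\to\bar{\mathbb R}$ be lower semicontinuous and finite at $x$. Consider sequences $x_n^*\in D_Ff(x_n)$ with $(x_n,f(x_n))\to(x,f(x))$. The *limiting subdifferential* $\partial f(x)$ consists of their weak-star limits. The *singular subdifferential* $\partial^\infty f(x)$ consists of $0$ and the weak-star limits of sequences $t_nx_n^*$ with $t_n\downarrow0$. For a closed set $C$, put $N(C,x)=\partial\delta_C(x)$. The *coderivative* of a multifunction $F$ with closed graph is
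$$\partial^*F(x,y)(y^*)=\{x^*:(x^*,-y^*)\in N(\operatorname{graph}F,(x,y))\}.$$

**Definition 1.2 ([8]).** A vector $v$ belongs to the *Clarke tangent cone* $T_c(C,x)$ if for each $\varepsilon>0$ there is $\delta>0$ such that $y+t(v+\varepsilon B_X)$ meets $C$ whenever $y\in C$, $\|y-x\|<\delta$ and $0<t<\delta$. Its negative polar is the *Clarke normal cone* $N_c(C,x)$. The sets $\partial_cf(x)$ and $\partial_c^\infty f(x)$ consist of those $x^*$ for which $(x^*,-1)$, respectively $(x^*,0)$, belongs to $N_c(\operatorname{epi}f,(x,f(x)))$.

**Remark 1.3.** (a) In every Banach space,
$$N\subset N_c,\qquad \partial f\subset\partial_cf,\qquad \partial^\infty f\subset\partial_c^\infty f. \tag{1.1}$$
Indeed, if $v\in T_c(C,x)$ and $\varepsilon>0$, then $y^*(v)\le\varepsilon\|y^*\|$ for every Fréchet normal $y^*$ at a point of $C$ sufficiently near $x$. Weak-star convergent sequences are bounded, so the first inclusion follows. The others follow by applying it to epigraphs.

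(b) We shall use the following sufficient condition for $(v,r)\in T_c(\operatorname{epi}f,(x,f(x)))$. For each $\varepsilon>0$ there is $\delta>0$ such that, whenever $y\in\operatorname{dom}f$, $\|y-x\|<\delta$ and $0<t<\delta$,
$$f(y+tw)\le f(y)+t(r+\varepsilon)\quad\text{for some }w\in v+\varepsilon B_X. \tag{1.2}$$

## 2. Calculus for subdifferentials

We begin with the finite dimensional rule (see [13] or [6, Theorem 2.1]).

**Theorem 2.1.** *Suppose that $\dim X<\infty$, that $f_1,f_2:X\to\bar{\mathbb R}$ are lower semicontinuous and finite at $x$, and that*
$$\partial^\infty f_1(x)\cap(-\partial^\infty f_2(x))=\{0\}. \tag{2.1}$$
*Then*

(a) $\partial(f_1+f_2)(x)\subset\partial f_1(x)+\partial f_2(x)$;

(b) $\partial^\infty(f_1+f_2)(x)\subset\partial^\infty f_1(x)+\partial^\infty f_2(x)$.

Our main result is the following.

**Theorem 2.2.** *Let $X$ be an infinite dimensional Banach space and let $h:X\to\bar{\mathbb R}$ be lower semicontinuous. There are lower semicontinuous functions $f_1,f_2:X\to\bar{\mathbb R}$ with $f_1+f_2=h$ such that*

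(i) *$\partial_c^\infty f_i(x)=\{0\}$ for all $x\in\operatorname{dom}f_i$, $i=1,2$;*

(ii) *for every $x\in\operatorname{dom}h$, at least one of $\partial_cf_1(x)$ and $\partial_cf_2(x)$ is empty.*

*If $h$ is real valued and continuous, so are $f_1$ and $f_2$.*

By (1.1), condition (2.1) holds throughout $\operatorname{dom}h$. Yet (a) fails wherever $\partial h(x)\ne\emptyset$, and (b) fails wherever $\partial^\infty h(x)\ne\{0\}$. Neither inclusion could fail at any other point. The same is true for Clarke's subdifferentials, and taking weak-star closures of the right hand sides does not help.

The failure does not depend on one of the subdifferentials being empty.

**Theorem 2.3.** *Let $X$ and $h$ be as in Theorem 2.2, let $\bar x\in\operatorname{dom}h$, and let $x_1^*,x_2^*\in X^*$. There are lower semicontinuous functions $f_1,f_2:X\to\bar{\mathbb R}$ with $f_1+f_2=h$ that satisfy* (i), *satisfy* (ii) *at every $x\in\operatorname{dom}h$ other than $\bar x$, and have*
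$$\partial f_i(\bar x)=\partial_cf_i(\bar x)=\{x_i^*\},\qquad i=1,2.$$
*If $h$ is real valued and continuous, so are $f_1$ and $f_2$.*

For instance, $h(x)=\|x\|^{1/2}$ gives continuous functions with $\partial f_1(0)=\partial f_2(0)=\{0\}$ and $\partial(f_1+f_2)(0)=X^*$.

To prove these theorems we write $h$, up to a locally Lipschitz term, as a series of positive Lipschitz functions. We divide each term between $f_1$ and $f_2$ in a rapidly oscillating proportion, in the manner of the Weierstrass and Takagi series. The key requirement is that one small change of direction should decrease all the late proportions at once.

### 2.1. Steep sequences

**Definition 2.4.** Let $\Lambda=(\Lambda_k)_{k\ge1}$ be a sequence of positive numbers. A sequence of Lipschitz functions $\phi_k:X\to[0,1]$ is *$\Lambda$-steep* if there is a dense set $E\subset X$, containing $0$, with the following property. For each $v\in E$ there is a positive integer $m$ such that, for all integers $K\ge m$, all $y\in X$ and all $t>0$, some $w\in v+2^{-K}B_X$ satisfies
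$$\phi_k(y+tw)\le\phi_k(y)\qquad(k\ge m), \tag{2.2}$$
$$\phi_k(y+tw)\le(\phi_k(y)-\Lambda_kt)^+\qquad(k\ge K). \tag{2.3}$$

The integer $m$ may always be increased. We shall construct steep sequences from one of two linear structures.

**Lemma 2.5.** *Every infinite dimensional Banach space $X$ satisfies at least one of the following.*

(I) *There is a biorthogonal sequence $(e_k,e_k^*)$ in $X\times X^*$, with $\|e_k\|=1$, such that $\{v:e_k^*(v)=0\text{ for all large }k\}$ is dense in $X$.*

(II) *There is a bounded linear operator $T:X\to c_0$ such that for every $\zeta\in c_0$ some $u\in X$ satisfies $\|u\|\le\|\zeta\|_\infty$ and $Tu\ge\zeta$ coordinatewise.*

*If $X$ has a separable quotient, then* (I) *holds.*

**Proof.** Let $Q$ be a quotient map from $X$ onto a separable infinite dimensional space. That space has a Markushevich basis $(y_k,y_k^*)$ [11, Proposition 1.f.3]. Choose $e_k\in Q^{-1}(y_k)$, put $e_k^*=y_k^*\circ Q$, and rescale each pair. Since $Q$ is open, $Q^{-1}(\operatorname{span}\{y_k\})$ is dense. This gives (I).

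Suppose that every weak-star null sequence in $X^*$ is weakly null, that is, $X$ is a Grothendieck space. It is known that $X$ then has a separable quotient. Indeed, $X^*$ is weakly sequentially complete, so by Rosenthal's theorem [18] it is reflexive or contains $\ell_1$. Reflexive spaces have separable quotients, and so does every space whose dual contains an unconditional basic sequence ([9]; see also [1, Section 1]).

Otherwise, after passing to a subsequence and rescaling, we have a weak-star null sequence $(x_j^*)$ and $x^{**}\in B_{X^{**}}$ with $x^{**}(x_j^*)\ge2$ for all $j$. Put
$$Tx=(x_j^*(x))_{j\ge1},\qquad W=T(\tfrac12B_X)-c_0^+,$$
where $c_0^+$ is the positive cone. If $a\in\ell_1$ is bounded above on the convex set $W$, then $a\ge0$ and
$$\sup_W a=\tfrac12\Big\|\sum_ja_jx_j^*\Big\|\ge\tfrac12\sum_ja_jx^{**}(x_j^*)\ge\|a\|_1.$$
The separation theorem gives $B_{c_0}\subset\overline W$. Hence every $\zeta\in c_0$ satisfies $\zeta\le Tu_1+\zeta_1$ for some $u_1\in X$ and $\zeta_1\in c_0$, both of norm at most $\|\zeta\|_\infty/2$. Repeat this with $\zeta_1$, and so on. Then $u=\sum_nu_n$ is as required in (II). $\square$

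The last part of this proof is close in spirit to the description of non-Grothendieck spaces by cones in their duals due to Polyrakis and Xanthos [17]. In case (II) we control the coordinates from one side only. We therefore need an oscillating function that is also monotone.

**Lemma 2.6.** *For $\xi\in c_0$ define*
$$q_j(\xi)=\min\Big\{\xi_j,\ 1+\inf_{i>j}\xi_i\Big\},\qquad \Theta(\xi)=\sup_{j\ge1}q_j(\xi).$$
*Then $\Theta$ maps $c_0$ into $[0,1]$, is nondecreasing for the coordinatewise order, and is $1$-Lipschitz. For every $\xi\in c_0$ and $s>0$ there is $\eta\in c_0^+$ with $\|\eta\|_\infty\le2s$ such that*
$$\Theta(\xi-\eta)\le(\Theta(\xi)-s)^+,\qquad \Theta(\xi+\eta)\ge\min\{\Theta(\xi)+s,1\}. \tag{2.4}$$

**Proof.** Each $q_j$ is nondecreasing and $1$-Lipschitz. Since $\xi_i\to0$, we have $q_j(\xi)\le1$ and $q_j(\xi)\to0$. This proves the first assertion.

Choose $n$ with $|\xi_i|\le s/2$ for $i\ge n$. Put $\eta_i=2s$ for $i\le n$ and $\eta_i=|\xi_i|$ for $i>n$.

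For $j\ge n$ we have $q_j(\xi-\eta)\le\xi_j-\eta_j\le0$. Let $j<n$. For each $i>j$, the index $i'=\min\{i,n\}$ exceeds $j$ and satisfies $\xi_{i'}-\eta_{i'}\le\xi_i-s$. Also $\xi_j-\eta_j\le\xi_j-s$. Thus $q_j(\xi-\eta)\le q_j(\xi)-s$, and the first inequality in (2.4) follows.

Since $\xi_i+\eta_i\ge0$ for $i>n$, we have
$$q_j(\xi+\eta)\ge\min\{q_j(\xi)+s,1\}\qquad(j\le n).$$
For $j>n$ we have $q_j(\xi)\le s/2$, and so
$$q_n(\xi+\eta)\ge\min\{3s/2,1\}\ge\min\{q_j(\xi)+s,1\}.$$
Taking suprema proves the second inequality. $\square$

**Proposition 2.7.** *Let $X$ be an infinite dimensional Banach space. There are positive constants $\kappa_k$ with the following property. For every positive sequence $\Lambda$ there are $\kappa_k\Lambda_k$-Lipschitz functions $\theta_k:X\to[0,1]$, with $\theta_k(0)=1/2$, such that both $(\theta_k)$ and $(1-\theta_k)$ are $\Lambda$-steep.*

**Proof.** *Case* (I). Put $L_k=2^{k+1}\Lambda_k$, $\kappa_k=2^{k+1}\|e_k^*\|$ and
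$$\theta_k(x)=\operatorname{dist}\big(\tfrac12+L_ke_k^*(x),\,2\mathbb Z\big).$$
Let $E$ be the dense set in (I). For $v\in E$, take $m$ with $e_k^*(v)=0$ for $k\ge m$. Given $K\ge m$, $y$ and $t$, set
$$w=v+\sum_{k\ge K}\tau_ke_k,\qquad |\tau_k|\le2^{-k-1}.$$
For $m\le k<K$ we have $\theta_k(y+tw)=\theta_k(y)$. For $k\ge K$, choose $\tau_k$ so that adding $tL_k\tau_k$ moves $\frac12+L_ke_k^*(y)$ towards a nearest even integer by the amount $\min\{\Lambda_kt,\theta_k(y)\}$. This gives (2.2) and (2.3). The function $1-\theta_k$ is the corresponding distance to the odd integers, so the same argument applies to it.

*Case* (II). Put $L_k=2^{k+2}\Lambda_k$, $\kappa_k=2^{k+2}\|T\|$ and
$$T_kx=((Tx)_k,(Tx)_{k+1},\dots),\qquad \theta_k(x)=\Theta(\xi^0+L_kT_kx),$$
where $\xi^0=(\frac12,0,0,\dots)$. Then $\theta_k(0)=1/2$.

Let $E=\{v:T_mv\le0\text{ for some }m\}$. Given $x\in X$ and $m$, property (II) supplies $u$ with $T_mu\ge T_mx$ and $\|u\|\le\|T_mx\|_\infty$. Then $x-u\in E$. Since $\|T_mx\|_\infty\to0$, the set $E$ is dense.

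Suppose that $T_mv\le0$, and fix $K\ge m$, $y$ and $t$. For each $k\ge K$, apply Lemma 2.6 with $\xi=\xi^0+L_kT_ky$ and $s=\Lambda_kt$ to obtain $\eta^k$. Let $\tilde\eta^k$ be $\eta^k$ preceded by $k-1$ zeros. Then
$$\zeta=\sum_{k\ge K}\frac{\tilde\eta^k}{tL_k}\in c_0^+,\qquad \|\zeta\|_\infty\le\sum_{k\ge K}2^{-k-1}=2^{-K}.$$
Choose $u$ with $Tu\ge\zeta$ and $\|u\|\le2^{-K}$, and put $w=v-u$. We have
$$T_kw\le0\quad(k\ge m),\qquad tL_kT_kw\le-\eta^k\quad(k\ge K).$$
Monotonicity of $\Theta$ and the first inequality in (2.4) give (2.2) and (2.3) for $(\theta_k)$. Replacing $E,v,w$ by $-E,-v,-w$ and using the second inequality gives them for $(1-\theta_k)$. $\square$

### 2.2. Proofs of the decomposition theorems

The next lemma is a variant of the classical approximation of a lower semicontinuous function from below by Lipschitz functions.

**Lemma 2.8.** *Every lower semicontinuous $h:X\to\bar{\mathbb R}$ is a pointwise sum $h_0+\sum_{k\ge1}h_k$, where $h_0$ is locally Lipschitz, each $h_k$ with $k\ge1$ is Lipschitz and satisfies $h_k\ge2^{-k-1}$, and each $h_k$ with $k\ge0$ is constant on some neighborhood of $0$.*

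**Proof.** Let $F_n=\{x:h(x)\le-n\}$ and
$$g=-\sum_{n\ge0}(1-n\,d_{F_n})^+,$$
omitting terms with $F_n=\emptyset$. Since $h$ is locally bounded below, the sum is locally finite, so $g$ is locally Lipschitz. We have $g\le0$, and $g\le-n-1$ on $F_n$. Hence $g\le h$.

For $k\ge0$, the $k$-Lipschitz functions
$$H_k(x)=\inf_{y\in X}\big(\min\{h(y)-g(y),k\}+k\|x-y\|\big)$$
increase pointwise to $h-g$. Put $G_k=g+H_k-2^{-k}$. Choose a Lipschitz function $b_k$, with $|b_k|\le2^{-k-3}$, that equals $G_k(0)-G_k$ near $0$. Such a function is obtained by Lipschitz extension from a small ball followed by truncation. Now set
$$h_0=G_0+b_0,\qquad h_k=(G_k+b_k)-(G_{k-1}+b_{k-1})\quad(k\ge1).$$
For $k\ge1$ we have $h_k\ge2^{-k}-2^{-k-3}-2^{-k-2}\ge2^{-k-1}$. The other assertions follow from the construction. $\square$

**Lemma 2.9.** *For $k\ge1$ let $h_k$ be $\ell_k$-Lipschitz with $h_k\ge a_k>0$. Let $(\phi_k)$ be $\Lambda$-steep, where*
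$$a_k\Lambda_k\ge k(\ell_k+1). \tag{2.5}$$
*Let $f$ be lower semicontinuous and finite at $x$. Suppose that near $x$ we have $f=g+\sum_{k\ge1}h_k\phi_k$, with $g$ Lipschitz near $x$. Then $\partial_c^\infty f(x)=\{0\}$. If $\phi_k(x)>0$ for infinitely many $k$, then $N_c(\operatorname{epi}f,(x,f(x)))=\{0\}$, and in particular $\partial_cf(x)=\emptyset$.*

**Proof.** Write $p_k=h_k\phi_k$. Fix $v\in E$, put $R=\|v\|+1$, and take $m\ge R$ as in Definition 2.4. For $K\ge m$, $y\in X$ and $t>0$, take the corresponding $w$ and put $y'=y+tw$. Note that $\|w\|\le R$.

We claim that
$$p_k(y')\le p_k(y)-\min\{a_k\phi_k(y),kt\}\qquad(k\ge K). \tag{2.6}$$
If $\phi_k(y)\le\Lambda_kt$, then $p_k(y')=0$ and (2.6) is clear. Otherwise (2.3), (2.5) and $k\ge R$ give
$$p_k(y')\le(h_k(y)+\ell_kRt)(\phi_k(y)-\Lambda_kt)\le p_k(y)-(a_k\Lambda_k-\ell_kR)t\le p_k(y)-kt.$$

For $m\le k<K$, (2.2) gives $p_k(y')\le p_k(y)+\ell_kR\phi_k(y)t$. Let $M/R$ be a Lipschitz constant of $g+\sum_{k<m}p_k$ near $x$; it does not depend on $K$. Summing, we obtain, for $y\in\operatorname{dom}f$ near $x$ and small $t$,
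$$f(y')\le f(y)+t\Big(M+R\sum_{k=m}^{K-1}\ell_k\phi_k(y)\Big)-\sum_{k\ge K}\min\{a_k\phi_k(y),kt\}. \tag{2.7}$$

Suppose first that $\phi_k(x)=0$ for all large $k$. We may assume $m$ was chosen so that this holds for $k\ge m$. Given $\varepsilon>0$, fix $K\ge m$ with $2^{-K}\le\varepsilon$. The finite sum in (2.7) tends to zero as $y\to x$. By (1.2), $(v,M)$ is a Clarke tangent vector to the epigraph at $(x,f(x))$. Thus each $x^*\in\partial_c^\infty f(x)$ satisfies $x^*(v)\le0$. This holds for all $v$ in the dense set $E$, so $x^*=0$.

Now suppose that $\phi_k(x)>0$ for infinitely many $k$. Given $r\in\mathbb R$ and $\varepsilon>0$, fix $K$ as before. Choose $j\ge K$ with
$$\phi_j(x)>0,\qquad j\ge M+R\sum_{k=m}^{K-1}\ell_k-r.$$
If $\phi_j(y)\ge\phi_j(x)/2$ and $t<a_j\phi_j(x)/(2j)$, the $j$th term of the last sum in (2.7) equals $jt$. Hence $f(y')\le f(y)+tr$ for $y$ near $x$ and small $t$. By (1.2), the Clarke tangent cone contains the dense set $E\times\mathbb R$, so its polar is $\{0\}$. $\square$

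**Proof of Theorem 2.2.** Take $(h_k)$ from Lemma 2.8, put $a_k=2^{-k-1}$, and choose $\Lambda$ satisfying (2.5). With $(\theta_k)$ from Proposition 2.7, define
$$f_1=h_0+\sum_{k\ge1}h_k\theta_k,\qquad f_2=\sum_{k\ge1}h_k(1-\theta_k).$$
Both series have continuous nonnegative terms, so $f_1$ and $f_2$ are lower semicontinuous. Their sum is $h$. Lemma 2.9 gives (i). At any $x$, at least one of the sequences $(\theta_k(x))$ and $(1-\theta_k(x))$ has infinitely many positive terms, so the lemma also gives (ii).

If $h$ is real valued and continuous, then $f_1=h-f_2$ and $f_2=h-f_1$ are real valued and upper semicontinuous, hence continuous. $\square$

**Proof of Theorem 2.3.** After a translation, $\bar x=0$. By decomposing $h-x_1^*-x_2^*$ and adding $x_i^*$ to the $i$th summand, we may also assume that $x_1^*=x_2^*=0$. We modify the preceding construction so that each term is constant near $0$.

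*Construction.* For $s,b\in[0,1]$, let $\Phi(s,b)$ be the median of the three numbers
$$(1+b)s-b,\qquad \tfrac12,\qquad (1+b)s. \tag{2.8}$$
Then $\Phi$ is Lipschitz, takes values in $[0,1]$, and satisfies
$$\Phi(s,0)=s,\qquad \Phi(0,b)=0,\qquad \Phi(s,b)+\Phi(1-s,b)=1.$$
Moreover, $\Phi(s,b)=\frac12$ whenever $|s-\frac12|\le b/4$.

Take $(h_k)$ from Lemma 2.8. Choose $r_k\in(0,1]$, tending to zero, so that $h_k$ is constant on $3r_kB_X$. Put $\rho_0=r_0$. Recursively choose an increasing sequence $\Lambda$ satisfying (2.5) with $a_k=2^{-k-1}$, and numbers $\rho_k$, so that
$$\Lambda_k\ge\frac{k}{r_k},\qquad \frac1{\Lambda_k}<\min_{0\le j<k}\rho_j,\qquad \rho_k=\frac{r_k}{8\kappa_k\Lambda_k+2}. \tag{2.9}$$
Take $(\theta_k)$ from Proposition 2.7, put $\beta_k(x)=(r_k-\|x\|)^+$, and define
$$f_1=h_0+\sum_{k\ge1}h_k\Phi(\theta_k,\beta_k),\qquad f_2=\sum_{k\ge1}h_k\Phi(1-\theta_k,\beta_k).$$
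As before, these functions are lower semicontinuous, have sum $h$, and are continuous when $h$ is real valued and continuous. Near any $x\ne0$, all but finitely many $\beta_k$ vanish. Lemma 2.9 therefore gives (i) and (ii) away from $0$.

Let $f$ be either function, let $(\phi_k)$ be its steep sequence, and write $\tilde p_k=h_k\Phi(\phi_k,\beta_k)$. On $\rho_kB_X$ we have $\beta_k\ge r_k/2$ and $|\phi_k-\frac12|\le r_k/8$. Thus $\tilde p_k$ is constant on $\rho_kB_X$.

*Upper estimate at $0$.* Take $v,R,m,K,y,t,w,y'$ as at the start of the proof of Lemma 2.9. We claim that
$$\tilde p_k(y')\le\tilde p_k(y)\qquad(k\ge K). \tag{2.10}$$
If $\phi_k(y)\le\Lambda_kt$, the left side is zero. Otherwise $t<1/\Lambda_k$, and (2.9) gives $\|y'-y\|\le R/\Lambda_k\le r_k$.

If $\|y\|\ge2r_k$, then $\beta_k$ vanishes at both $y$ and $y'$, and (2.6) applies. If $\|y\|<2r_k$, then $h_k(y')=h_k(y)$. In passing from $y$ to $y'$, the value of $\phi_k$ drops by at least $\Lambda_kt$, while that of $\beta_k$ changes by at most $Rt\le\Lambda_kt$. The first and third expressions in (2.8) have derivative at least $1$ in $s$, and derivative of absolute value at most $1$ in $b$. So neither increases, and the median does not increase. This proves (2.10).

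The functions $h_0$ and $\tilde p_k$, $k<K$, are constant near $0$. Hence $f(y')\le f(y)$ for $y$ near $0$ and small $t$. Since $K$ is arbitrarily large, (1.2) shows that $(v,0)$ is a Clarke tangent vector to the epigraph at $(0,f(0))$ for every $v\in E$. Therefore $\partial_cf(0)\subset\{0\}$ and $\partial_c^\infty f(0)=\{0\}$.

*Lower estimate at $0$.* For large $K$, apply Definition 2.4 with $v=y=0$ and $t=1/\Lambda_K$. This gives a point $z_K$ with $\|z_K\|\le1/\Lambda_K$ and $\phi_k(z_K)=0$ for all $k\ge K$. The nonnegative terms $\tilde p_k$, $k\ge K$, vanish at $z_K$. By (2.9), $h_0$ and the earlier terms are constant on an open ball containing $0$ and $z_K$. Thus $z_K$ is a local minimizer of $f$, and
$$f(z_K)=f(0)-\sum_{k\ge K}\tilde p_k(0)\longrightarrow f(0),$$
because $f(0)$ is finite. Since $z_K\to0$ and $0\in D_Ff(z_K)$, we get $0\in\partial f(0)$. Together with (1.1), this completes the proof. $\square$

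### 2.3. Nearly Lipschitz examples and the multiplier rule

For $h=0$ we can also control the modulus of continuity.

**Example 2.10.** Let $X$ be an infinite dimensional Banach space. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\downarrow0$. Choose $t_k>0$ such that $\omega(t)\ge2^kk\kappa_kt$ on $(0,t_k]$, and put
$$a_k=2^{-k}\min\{1,\omega(t_k)\},\qquad \Lambda_k=k/a_k,\qquad f=\sum_{k\ge1}a_k\theta_k,$$
with $(\theta_k)$ from Proposition 2.7. The series converges uniformly, and for $x\ne y$,
$$|f(x)-f(y)|\le\sum_{k\ge1}\min\{a_k,k\kappa_k\|x-y\|\}\le\omega(\|x-y\|).$$
Apply Lemma 2.9, with $h_k\equiv a_k$ and $\ell_k=0$, to $f$ and to $-f=-\sum_ka_k+\sum_ka_k(1-\theta_k)$. At every $x\in X$ we obtain
$$\partial_c^\infty f(x)=\partial_c^\infty(-f)(x)=\{0\},\qquad \partial_cf(x)+\partial_c(-f)(x)=\emptyset. \tag{2.11}$$
More precisely, at least one of the two epigraphs has zero Clarke normal cone at its boundary point over $x$. Since $\partial(f-f)(x)=\{0\}$, the sum rule fails at every point of $X$.

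Taking $\omega(t)=t\log(e/t)$ on $(0,1]$ and $\omega=1$ afterwards gives one function that is Hölder continuous of every order less than one. The condition on $\omega$ is sharp. If $\liminf_{t\downarrow0}\omega(t)/t<\infty$, subdividing segments shows that every function with modulus $\omega$ is Lipschitz, and Clarke's sum rule holds for Lipschitz functions [8].

Next consider the problem of minimizing $g_0$ subject to $g_1\le0$. The finite dimensional multiplier rule [6, Theorem 2.4] offers two alternatives at a solution. Either two singular subgradients, one of each function and not both zero, add up to zero, or
$$0\in\mu_0\partial g_0+\mu_1\partial g_1\quad\text{for some }\mu_0,\mu_1\ge0\text{ with }\mu_0+\mu_1=1.$$
Here $\mu_i\partial g_i$ is read as $\partial^\infty g_i$ when $\mu_i=0$.

**Example 2.11.** With $f$ from Example 2.10, define $g_0(x,s)=s-f(x)$ and $g_1(x,s)=f(x)-s$ on $X\times\mathbb R$. The solutions are the points of the graph of $f$. From the definitions and (2.11),
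$$\partial g_0(x,s)=\partial(-f)(x)\times\{1\},\quad \partial g_1(x,s)=\partial f(x)\times\{-1\},\quad \partial^\infty g_i(x,s)=\{0\}.$$
The first alternative is impossible. If both multipliers are positive, the set in the second alternative is empty. If one multiplier vanishes, all elements of that set have nonzero last coordinate. Hence no solution satisfies the multiplier rule.

## 3. Calculus for normal cones and coderivatives

For closed subsets of a finite dimensional space, the condition $N(S_1,x)\cap(-N(S_2,x))=\{0\}$ implies
$$N(S_1\cap S_2,x)\subset N(S_1,x)+N(S_2,x). \tag{3.1}$$
Examples 2.9 and 2.10 of [6] violate this with an intersection consisting of one point. In fact the intersection can be arbitrary.

**Theorem 3.1.** *Let $C$ be a nonempty closed subset of an infinite dimensional Banach space. There are closed sets $S_1,S_2$ with $S_1\cap S_2=C$ and*
$$N_c(S_1,x)=N_c(S_2,x)=\{0\}\qquad\text{for all }x\in C.$$

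**Proof.** Apply Proposition 2.7 with $\Lambda_k=k^2$. Put $\gamma_k=(2-kd_C)^+$ and
$$S_1=\bigcap_{k\ge1}\{x:\theta_k(x)\le\gamma_k(x)\},\qquad S_2=\bigcap_{k\ge1}\{x:1-\theta_k(x)\le\gamma_k(x)\}.$$
Both sets are closed and contain $C$. If $x\notin C$, then $\gamma_k(x)=0$ for large $k$, so $x$ cannot lie in both.

Let $S$ be either set and $(\phi_k)$ its steep sequence. Fix $x\in C$, $v\in E$ and $K\ge\max\{m,\|v\|+1\}$. For $y\in S$ and $t>0$, take $w$ from Definition 2.4. If $y$ is near $x$ and $t$ is small, then $\gamma_k(y+tw)\ge1$ for all $k<K$. For $k\ge K$, the function $\gamma_k$ is nonnegative and $k$-Lipschitz, and $\|w\|\le k$. Therefore
$$\gamma_k(y+tw)\ge(\gamma_k(y)-k^2t)^+\ge(\phi_k(y)-k^2t)^+\ge\phi_k(y+tw).$$
Thus $y+tw\in S$. Since $K$ is arbitrarily large, $v\in T_c(S,x)$. Density of $E$ gives $N_c(S,x)=\{0\}$. $\square$

For these sets the qualification condition holds throughout $C$, and (3.1) fails wherever $N(C,x)\ne\{0\}$.

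**Example 3.2.** Take $C$ to be a closed hyperplane in Theorem 3.1. Define $F_i:X\to2^{\mathbb R}$ by $\operatorname{graph}F_i=S_i\times\{0\}$. For every $x\in C$ and $y^*\in\mathbb R$,
$$\partial^*F_i(x,0)(y^*)=\{0\},\qquad \partial^*(F_1+F_2)(x,0)(y^*)=N(C,x)\ne\{0\}.$$
The only decomposition of a value of $F_1+F_2$ is $0=0+0$, and the qualification condition of the coderivative sum rule [6, Theorem 3.1] is satisfied. Its conclusion fails at every point of the graph of $F_1+F_2$, for every $y^*$.

## 4. The extremal principle

Let $S_1,S_2$ be closed sets such that $S_1\cap(S_2-u_k)=\emptyset$ for some sequence $u_k\to0$. In finite dimensions, the extremal principle [13] gives
$$N(S_1,z)\cap(-N(S_2,z))\ne\{0\}\qquad\text{for every }z\in S_1\cap S_2. \tag{4.1}$$
The sets in the counterexamples of [6, Section 4] have empty interior and meet in one point. The following sets have nonempty interior and share their whole boundary.

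**Example 4.1.** Any infinite dimensional Banach space is isomorphic to $X\times\mathbb R$, where $X$ is one of its closed subspaces of codimension one. Take $f:X\to\mathbb R$ from Example 2.10 and set
$$S_1=\{(x,s):s\ge f(x)\},\qquad S_2=\{(x,s):s\le f(x)\}.$$
Then $S_1\cap(S_2-(0,1/k))=\emptyset$ for all $k$, and $S_1\cap S_2=\operatorname{graph}f$. The set $S_2$ is a reflection of $\operatorname{epi}(-f)$. By Example 2.10, at each $z\in\operatorname{graph}f$ at least one of $N_c(S_1,z)$ and $N_c(S_2,z)$ is $\{0\}$. So the relation in (4.1) fails at every point of the common boundary, even for Clarke normals.

## 5. Openness and metric regularity

A multifunction $F$ is *metrically regular* around a point of its graph if, for some $a>0$,
$$d_{F^{-1}(y)}(s)\le a\,d_{F(s)}(y)$$
for all $(s,y)$ near that point. This is equivalent to openness at a linear rate around the point. For a multifunction with closed graph between finite dimensional spaces, both properties are characterized by triviality of the kernel of the coderivative there [12, 14]. In [6, Section 5] this criterion is shown to be insufficient at one point. It can be insufficient along the entire graph.

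**Example 5.1.** Let $X$ be any infinite dimensional Banach space, take $f$ from Example 2.10, and define
$$F:\mathbb R\to2^X,\qquad F(s)=\{x:f(x)=s\}.$$
We show that the coderivative has trivial kernel at every point of the graph, although $F$ is metrically regular around none of them.

Let $z=(x,f(x))$, and define $S_1,S_2$ as in Example 4.1. These closed sets cover $X\times\mathbb R$, so a ball that meets both of them meets their intersection, by connectedness. Definition 1.2 therefore gives
$$T_c(S_1,z)\cap T_c(S_2,z)\subset T_c(\operatorname{graph}f,z).$$
One of the two closed convex cones on the left is the whole space. Hence $N_c(\operatorname{graph}f,z)\subset N_c(S_i,z)$ for the other index $i$. By (2.11), this cone contains no vector $(x^*,0)$ with $x^*\ne0$. It follows from (1.1) that $0\in\partial^*F(f(x),x)(x^*)$ forces $x^*=0$.

Suppose that $F$ were metrically regular around $(f(x),x)$. Taking $s=f(y')$ in the defining inequality would give $|f(y)-f(y')|\le a\|y-y'\|$ for $y,y'$ near $x$. Then both $\partial_cf(x)$ and $\partial_c(-f)(x)$ would be nonempty, contrary to (2.11).

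## 6. Convex examples

One cannot require convex summands in Theorem 2.2. Real valued lower semicontinuous convex functions on a Banach space are continuous, and so satisfy the sum rule.

There is, however, a natural convex analogue. For a lower semicontinuous convex function $f$, both $\partial f$ and $\partial_cf$ are the subdifferential of convex analysis, and $\partial_c^\infty f(x)$ is the convex normal cone to $\operatorname{dom}f$ at $x$. Thus a convex function with dense domain has property (i) of Theorem 2.2. For such functions, the separable quotient hypothesis used in [6] is exactly what is needed.

**Theorem 6.1.** *For an infinite dimensional Banach space $X$ the following are equivalent.*

(a) *$X$ has a separable quotient.*

(b) *There are lower semicontinuous convex $f_1,f_2:X\to\bar{\mathbb R}$ with the same dense domain such that $\partial f_1(x)+\partial f_2(x)=\emptyset$ at every point of that domain.*

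(c) *There are lower semicontinuous convex $f_1,f_2:X\to\bar{\mathbb R}$ such that $\operatorname{dom}f_1\cap\operatorname{dom}f_2$ has dense affine hull and $\partial(f_1+f_2)(x)\ne\partial f_1(x)+\partial f_2(x)$ at some point $x$ of this intersection.*

**Proof.** (a)$\Rightarrow$(b). Take $(e_k,e_k^*)$ from Lemma 2.5(I) and put
$$f_1(x)=\sum_{k\ge1}k\,|e_k^*(x)-2^{-k}|,\qquad f_2(x)=\sum_{k\ge1}k\,|e_k^*(x)+2^{-k}|.$$
These lower semicontinuous convex functions have the same dense domain $\{x:\sum_kk|e_k^*(x)|<\infty\}$. If $x^*\in\partial f_1(x)$ and $e_k^*(x)\ne2^{-k}$, differentiation along $e_k$ gives $k=|x^*(e_k)|\le\|x^*\|$. Hence $\partial f_1(x)\ne\emptyset$ forces $e_k^*(x)=2^{-k}$ for all large $k$. Similarly, $\partial f_2(x)\ne\emptyset$ forces $e_k^*(x)=-2^{-k}$ for all large $k$. These conditions are incompatible.

(b)$\Rightarrow$(c). By the Brøndsted–Rockafellar theorem [7], $f_1+f_2$ is subdifferentiable on a dense subset of its domain. The sum rule fails at every point of that subset.

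(c)$\Rightarrow$(a). Translate so that both functions are finite at $0$, and let
$$C=\{x\in B_X:f_i(x)\le f_i(0)+1,\ i=1,2\}.$$
This set is closed, bounded and convex, and contains $0$. Each point of the common domain has a positive multiple in $C$. Hence the subspace $Y=\bigcup_{n\ge1}n(C-C)$ is dense.

The Attouch–Brezis theorem [4] gives $\partial(f_1+f_2)=\partial f_1+\partial f_2$ whenever the cone generated by $\operatorname{dom}f_1-\operatorname{dom}f_2$ is a closed subspace. That cone contains $Y$, so $Y\ne X$.

Now $Y$ is the range of the bounded operator $\ell_1(C)\to X$ given by $a\mapsto\sum_{c\in C}a_cc$. Indeed, this sum belongs to $C$ whenever $a\ge0$ and $\|a\|_1\le1$. A Banach space that contains a proper dense range of a bounded operator from a Banach space has a separable quotient ([19]; see also [1, Theorems 2.1 and 2.4]). $\square$

**Remark 6.2.** In Hilbert space it is well known that $\partial f_1+\partial f_2$ can have a much smaller domain than $\partial(f_1+f_2)$; this motivates the variational sum of [3]. The point of Theorem 6.1 is the characterization of the spaces. In an infinite dimensional space with no separable quotient, such as the one constructed under the continuum hypothesis in [16], every pair of lower semicontinuous convex functions with a dense common domain obeys the sum rule. Theorems 2.2, 2.3 and 3.1 hold in that space nonetheless.
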